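# A Relaxed Projective Method for Consistent Split Feasibility Problems with the Optimal Residual Order at Every Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose a self-adaptive half-space projection method for consistent split feasibility problems in Euclidean spaces, where the sets are level sets of finite convex functions. The iterates converge to a solution, and the constraint violation of the $k$th iterate is at most $5GR/\sqrt{k+1}$ for every $k$. Here $R$ is the initial distance to the solution set and $G$ is a local bound on the subgradients. Among dimension-free bounds this is optimal up to the constant. The method needs neither $G$, $R$, the matrix norm nor a stopping time, and it uses no momentum and no average of past iterates. If the same projections are relaxed by parameters in $(0,1]$ prescribed in advance, the best order valid for all $k$ is exactly $k^{-1/3}$. We also treat inconsistent problems on a compact convex set when $G$ is known, and we show that a convergence theorem of Saelii, Kesornprom and Cholamjiak fails as stated.

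**MSC:** 47H09; 65K05; 90C25

**Keywords:** split feasibility problem; projection; self-adaptive technique; last iterate; convergence rate

## 1. Introduction

Given nonempty closed convex sets $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [2] solves it by means of $P_C$ and $P_Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le 0\}$ of convex functions, Yang [3] projected instead onto
$$C_k=\{x: c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y: q(Ax_k)+\langle\eta_k,y-Ax_k\rangle\le0\},$$
where $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(Ax_k)$. Write $f_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$ and $F_k=\nabla f_k$.

In 2012, López et al. [4] removed the matrix norm from the stepsize.

**Algorithm 1.1.** For $\rho_k\in(0,4)$, compute
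$$x_{k+1}=P_{C_k}(x_k-\beta_kF_k(x_k)),\qquad \beta_k=\frac{\rho_kf_k(x_k)}{\|F_k(x_k)\|^2}.$$

This method converges to a solution if $\Gamma\ne\emptyset$ and $\liminf\rho_k(4-\rho_k)>0$.

In 2020, Saelii, Kesornprom and Cholamjiak [5] added a correction based on a trial point.

**Algorithm 1.2.** With the same $\beta_k$ and with $t_k\in(0,2)$, compute $y_k=x_k-\beta_kF_k(x_k)$ and
$$x_{k+1}=P_{C_k}\Big[y_k-t_k\frac{\langle F_k(x_k)-F_k(y_k),y_k-x_k\rangle}{\|F_k(y_k)\|^2}F_k(y_k)\Big].$$

Their Theorem 3.2 asserts convergence under the additional condition $\liminf t_k(2-t_k)>0$, and gives no rate. Proposition 4.1 below shows that this assertion is false.

Linear and Hölder-type rates for CQ methods are known under regularity or error bound conditions [6, 7]. Without such conditions, it is natural to measure progress by the residual
$$r(x)=\max\{c(x),\,q(Ax),\,0\}.\tag{1.1}$$
Polyak's method [8], applied to $r$, gives the optimal order $k^{-1/2}$ for the *best* of the first $k$ iterates. Further best-iterate bounds are given in [9]. The same order is attained by methods with averaging or momentum [10–12].

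Convergence theorems such as those above concern the *current* iterate of a sequence of plain steps, and its residual is harder to control. For subgradient steps, the following is known.

- Standard diminishing stepsizes give the order $k^{-1/2}\log k$ [13], and the logarithm does occur [14].
- The logarithm can be removed at one stopping time fixed in advance. Jain, Nagaraj and Netrapalli [15] did this for prescribed steps, and Zamani and Glineur [12] for steps of Polyak type.
- Kornowski and Shamir [16] proved that no prescribed stepsize sequence attains $O(k^{-1/2})$ at all times.
- For the unrelaxed Polyak step, the order $k^{-1/4}$ is reported in [12]. Example 4.2 shows that this requires more than convexity and bounded subgradients.

In this paper, we keep the trial-and-correction pattern of Algorithm 1.2 but change both of its steps. We project only towards the more violated constraint. We also place a ceiling above the smallest residual seen so far, and make the step proportional to the room left under this ceiling. The results are as follows.

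1. If $\Gamma\neq\emptyset$, the iterates converge to a solution and **every** iterate satisfies $r(x_k)\le 5GR/\sqrt{k+1}$, with $G$ and $R$ as defined in Section 3 (Theorem 3.2 with $\delta=1$). No problem constant is used. Under an error bound, the same method is faster.
2. Without assuming $\Gamma\ne\emptyset$, a variant minimizes $r$ over a compact convex set with error $O(k^{-1/2})$ at every iterate, provided a subgradient bound is known (Theorem 3.4). This does not conflict with [16], because our steps depend on observed function values.
3. For consistent problems and relaxation parameters in $(0,1]$ prescribed in advance, the best order valid at all times is exactly $k^{-1/3}$ (Theorem 4.4). Under the usual parameter condition, Algorithm 1.1 has no uniform rate at all (Example 4.2).

To our knowledge, items 1 and 2 give the first stepsize rules for which plain subgradient steps attain the optimal order at all iterates simultaneously.

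Some ingredients are borrowed. Comparing an iterate with earlier iterates is a standard device in last-iterate analysis [13]. Integrating a level-set inequality against a power of the level is familiar from Gehring's lemma [17]. Record values also appear in level methods [18], but there the level lies below the record and the step grows with the current value.

## 2. Preliminaries

This section collects standard facts and proves the lemma on which our rates rest. For a convex function $f:\mathbb R^N\to\mathbb R$, we write $g\in\partial f(x)$ if $f(z)\ge f(x)+\langle g,z-x\rangle$ for all $z$.

**Lemma 2.1** ([19])**.** *A convex function $f:\mathbb R^N\to\mathbb R$ is continuous and has a subgradient at each point. Its subgradients are uniformly bounded on bounded sets.*

**Definition 2.2.** A sequence $\{x_k\}$ is *Fejér monotone* with respect to a nonempty set $\Gamma$ if $\|x_{k+1}-z\|\le\|x_k-z\|$ for all $z\in\Gamma$ and all $k$.

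If such a sequence has a cluster point $x^*\in\Gamma$, then it converges to $x^*$. In that case $\|x^*-z\|\le\|x_k-z\|$ for all $z\in\Gamma$, so
$$\|x_k-x^*\|\le2\operatorname{dist}(x_k,\Gamma).\tag{2.1}$$

**Lemma 2.3.** *Let $X$ be closed and convex, $g\in\partial f(x)$, $h\ge0$ and $x^+=P_X(x-hg)$. Then for all $z\in X$,*
$$\|x^+-z\|^2\le\|x-z\|^2-2h\,(f(x)-f(z))+h^2\|g\|^2.$$

*Proof.* We have $\|x^+-z\|\le\|x-hg-z\|$. Expand the square and apply the subgradient inequality. ■

The next lemma says that if the steps are proportional to the room under a ceiling, then convexity keeps this room from being small on average.

**Lemma 2.4.** *Let $x_0,\dots,x_{K+1}\in\mathbb R^N$ and $r_0,\dots,r_{K+1}\in\mathbb R$. For $0\le k\le K$, let $\varepsilon_k,w_k>0$ and put*
$$B_k=\min_{j\le k}(r_j+\varepsilon_j),\qquad u_k=B_k-r_k,\qquad h_k=w_ku_k.$$
*Suppose that, for $0\le j\le k\le K$, we have $u_k>0$ and*
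$$r_{k+1}\le r_k+\tfrac13u_k,\tag{2.2}$$
$$\|x_{k+1}-x_j\|^2\le\|x_k-x_j\|^2-2h_k(r_k-r_j)+\tfrac13h_ku_k.\tag{2.3}$$
*Then, with $\varepsilon=\min_{k\le K}\varepsilon_k$,*
$$\sum_{k=0}^Kw_k\min\{u_k,\varepsilon\}\ \ge\ \frac5{16}\,\varepsilon\sum_{k=0}^Kw_k.\tag{2.4}$$

*Proof.* Fix $s\in(0,\varepsilon)$. If $u_k\le s$, then $B_k<r_k+\varepsilon_k$, so $k\ge1$ and $B_k=B_{k-1}$.

Split the set $\{k\le K:u_k\le s\}$ into maximal runs of consecutive indices, and let $\{j+1,\dots,l\}$ be one run. Then $j\ge0$, $u_j>s$ and $B_j=B_{j+1}=\dots=B_l$. By (2.2), $s\ge u_{j+1}\ge\frac23u_j$. Hence
$$\tfrac23u_j\le s<u_j,\qquad r_k-r_j=u_j-u_k>s-u_k\quad(j<k\le l).$$
Summing (2.3) over $k=j,\dots,l$ and multiplying by 3 gives
$$0\le3\|x_{l+1}-x_j\|^2\le w_ju_j^2-\sum_{k=j+1}^lw_ku_k(6s-7u_k).$$
Different runs have different indices $j$. Adding over all runs, we obtain
$$\sum_{k=0}^Kw_k\,\psi(u_k,s)\le0,\qquad
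\psi(u,s)=\begin{cases}u(6s-7u),&s\ge u,\\ -u^2,&\frac23u\le s<u,\\ 0,&s<\frac23u.\end{cases}\tag{2.5}$$
Indeed, an index that neither belongs to a run nor immediately precedes one contributes a nonpositive term.

We now integrate (2.5) against $s^{-3}\,ds$ over $(0,\varepsilon)$. Put $v=u/\varepsilon$ and note that $\int_{2u/3}^uu^2s^{-3}ds=\frac58$. If $v<1$, then
$$\int_0^\varepsilon\frac{\psi(u,s)}{s^3}\,ds=6(1-v)-\frac72(1-v^2)-\frac58\ \ge\ \frac{15}8-6v.$$
If $v\ge1$, the integral is at least $-\frac58$, which exceeds $\frac{15}8-6$. Therefore
$$\sum_{k=0}^Kw_k\Big(\frac{15}8-6\min\{u_k/\varepsilon,1\}\Big)\le0,$$
which is (2.4). ■

## 3. A Ceiling Projection Algorithm and Its Convergence

We work under the standing conditions of [3, 5].

**(H1)** The sets $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$ are nonempty, and $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$ are convex.

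**(H2)** The values of $c$ and $q$, and one subgradient of each, are available at every point.

The residual (1.1) is convex and vanishes exactly on $\Gamma$. When $r(x_k)>0$, set
$$g_k=\begin{cases}\xi_k,&c(x_k)\ge q(Ax_k),\\ A^T\eta_k,&c(x_k)<q(Ax_k),\end{cases}\tag{3.1}$$
and set $g_k=0$ otherwise. Then $g_k\in\partial r(x_k)$.

If $\Gamma\neq\emptyset$ and $r(x_k)>0$, then $x_k$ does not minimize $r$, so $g_k\ne0$. In this case $x_k-r(x_k)g_k/\|g_k\|^2$ is the projection of $x_k$ onto $C_k$ or onto $A^{-1}(Q_k)$, according to the case in (3.1).

For a bounded set $X$, let
$$G(X)=\sup\{\|g\|:\ g\in\partial c(x)\cup A^T\partial q(Ax),\ x\in X\}.$$
This number is finite by Lemma 2.1, and $r$ is $G(X)$-Lipschitz on $X$ by the subgradient inequality. For $\Gamma\ne\emptyset$ and a starting point $x_0\notin\Gamma$, we write
$$R=\operatorname{dist}(x_0,\Gamma),\qquad \mathcal B=\{x:\|x-P_\Gamma x_0\|\le R\},\qquad G=G(\mathcal B).$$
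These quantities enter only the analysis. Our method is the following.

**Algorithm 3.1.**

**Step 0.** Take any $x_0\in\mathbb R^N$ and $\delta\in(0,1]$. Set $k=0$.

**Step 1.** If $r(x_k)=0$, stop. Otherwise let $m_k=\min_{j\le k}r(x_j)$ and compute
$$u_k=(1+\delta)m_k-r(x_k),\qquad y_k=x_k-\frac{u_k}{3\|g_k\|^2}\,g_k.$$

**Step 2.** Compute
$$\tau_k=\frac{u_k}{\max\{u_k,\ 3(r(y_k)-r(x_k))\}},\qquad x_{k+1}=x_k+\tau_k(y_k-x_k).$$
Increase $k$ by one and return to Step 1.

If the method stops, we extend the sequence by repeating its last term. The only information kept about earlier iterates is the scalar $m_k$. Since $Ax_{k+1}=(1-\tau_k)Ax_k+\tau_kAy_k$, an iteration needs one product with $A$ and at most one with $A^T$.

**Theorem 3.2.** *Assume (H1), (H2) and $\Gamma\ne\emptyset$, and let $x_0\notin\Gamma$. Then Algorithm 3.1 is well defined, and the following statements hold.*

*(i) The sequence $\{x_k\}$ is Fejér monotone with respect to $\Gamma$ and converges to a point $x^*\in\Gamma$.*

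*(ii) $r(x_k)\le(1+\delta)\,r(x_j)$ whenever $j\le k$.*

*(iii) For every $k\ge0$,*
$$r(x_k)\le\frac{5\,GR}{\sqrt{\delta(k+1)}}.\tag{3.2}$$
*Moreover, $\sqrt k\,r(x_k)\to0$.*

*(iv) Suppose also that $r(x)\ge\gamma\operatorname{dist}(x,\Gamma)^p$ on $\mathcal B$, for some $\gamma>0$ and $p\ge1$. Then $\|x_k-x^*\|\le2(r(x_k)/\gamma)^{1/p}$, and*
$$r(x_k)\le(1+\delta)\,r(x_0)\,2^{-\lfloor\delta\gamma^2k/(24G^2)\rfloor}\quad\text{if }p=1,$$
$$r(x_k)=O\big(k^{-p/(2p-2)}\big)\quad\text{if }p>1.$$

*Proof.* Write $r_k=r(x_k)$ and $\varepsilon_k=\delta r_k$. In the notation of Lemma 2.4, we have $B_k=(1+\delta)m_k$ and $u_k=B_k-r_k\le\delta r_k$.

We first check that $u_k>0$ as long as the method runs. This holds for $k=0$. If $u_k>0$, then $\tau_k\in(0,1]$, and convexity gives
$$r_{k+1}\le r_k+\tau_k(r(y_k)-r_k)\le r_k+\tfrac13u_k.\tag{3.3}$$
If $r_{k+1}>0$, it follows that
$$u_{k+1}=\min\{B_k-r_{k+1},\ \delta r_{k+1}\}\ge\min\{\tfrac23u_k,\ \delta r_{k+1}\}>0.$$
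Thus the method is well defined and $r_k\le(1+\delta)m_k$. This proves (ii).

We have $x_{k+1}=x_k-h_kg_k$, where
$$h_k=w_ku_k,\qquad w_k=\frac{\tau_k}{3\|g_k\|^2}.$$
Since $h_k\|g_k\|^2\le u_k/3$, Lemma 2.3 gives, for every $z\in\mathbb R^N$,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2h_k(r_k-r(z))+\tfrac13h_ku_k.\tag{3.4}$$
For $z\in\Gamma$, using $u_k\le r_k$, we get
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\tfrac53h_kr_k.\tag{3.5}$$
So $\{x_k\}$ is Fejér monotone and stays in $\mathcal B$. The same computation with $\tau_k$ replaced by 1 shows that $y_k\in\mathcal B$. Consequently $\|g_k\|\le G$ and
$$3(r(y_k)-r_k)\le3G\|y_k-x_k\|=\frac{Gu_k}{\|g_k\|}.$$
Hence $\tau_k\ge\|g_k\|/G$, and
$$w_k\ge\frac1{3G\|g_k\|}\ge\frac1{3G^2}.\tag{3.6}$$

Let $r_K>0$. By (3.3) and (3.4), Lemma 2.4 applies with $\varepsilon=\delta m_K$. Together with (3.6), it yields
$$\sum_{k=0}^Kh_k\ge\frac{5\,\delta m_K(K+1)}{48\,G^2}.$$
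Summing (3.5) with $z=P_\Gamma x_0$, we obtain
$$R^2\ge\frac53m_K\sum_{k=0}^Kh_k\ge\frac{25\,\delta m_K^2(K+1)}{144\,G^2}.$$

Call $j$ a *record index* if $r_j=m_j$. From a record index onwards, the sequence is a run of Algorithm 3.1 started at $x_j$, and (3.6) still holds. The same argument therefore gives
$$m_K\le\frac{12}5\cdot\frac{G\operatorname{dist}(x_j,\Gamma)}{\sqrt{\delta(K-j+1)}}\qquad\text{for every record index }j\le K.\tag{3.7}$$
This is trivially true if $r_K=0$.

Taking $j=0$ and using $r_K\le2m_K$ proves (3.2). In particular $r_k\to0$. By continuity of $r$, the bounded sequence $\{x_k\}$ has a cluster point in $\Gamma$, and (i) follows.

If the method does not stop, there are infinitely many record indices, because $0<m_k\to0$. For each such index $j$, (3.7) gives
$$\limsup_{k\to\infty}\sqrt k\,r_k\le5G\delta^{-1/2}\operatorname{dist}(x_j,\Gamma).$$
The right side tends to zero as $j\to\infty$. This completes (iii).

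It remains to prove (iv). The bound on $\|x_k-x^*\|$ follows from (2.1). Let $\mu_i=2^{-i}r_0$, and let $j_i$ be the first index with $r_{j_i}\le\mu_i$. It is a record index, and $\operatorname{dist}(x_{j_i},\Gamma)\le(\mu_i/\gamma)^{1/p}$. If $j_{i+1}>j_i$, apply (3.7) with $j=j_i$ and $K=j_{i+1}-1$, for which $m_K>\mu_i/2$. Since $(24/5)^2<24$, we find
$$j_{i+1}-j_i\le24\,\delta^{-1}G^2\gamma^{-2/p}\mu_i^{\,2/p-2}.$$
This inequality also holds when $j_{i+1}=j_i$.

Summing over $i$ gives $j_i\le24\,iG^2/(\delta\gamma^2)$ if $p=1$, and $j_i=O(2^{i(2-2/p)})$ if $p>1$. By (ii), $r_k\le(1+\delta)\mu_i$ for all $k\ge j_i$. Both rates follow. ■

**Remark 3.3.** For $\delta=1$, the bound (3.2) is within a factor 5 of the best possible dimension-free bound. This follows from the classical construction of Nemirovski and Yudin [20]. Take $N=K+1$, $A=I$, $c\equiv0$, $q(v)=\max_i(N^{-1/2}-v_i)$ and $x_0=0$, so that $G=R=1$. Choose the subgradients of $q$ among the negative coordinate vectors. Any linear combination $x$ of $K$ such vectors has a zero coordinate, so $r(x)\ge1/\sqrt{K+1}$.

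Lemma 2.4 does not require the minimum of $r$ to be zero. We can therefore drop consistency, at the price of a compact domain and a known subgradient bound.

**Theorem 3.4.** *Assume (H1) and (H2), with $\Gamma$ possibly empty. Let $X$ be a nonempty compact convex set of diameter at most $D$. Let $G>0$ satisfy $G\ge G(X)$, and let $\sigma>0$ and $x_0\in X$. Define*
$$u_k=\min_{j\le k}\Big(r(x_j)+\frac\sigma{\sqrt{j+1}}\Big)-r(x_k),\qquad x_{k+1}=P_X\Big(x_k-\frac{u_k}{3G^2}\,g_k\Big).$$
*Then for every $K\ge0$,*
$$r(x_K)-\min_Xr\le\frac{8G^2D^2/\sigma+4\sigma}{\sqrt{K+1}}.$$
*For $\sigma=GD>0$, the right side equals $12GD/\sqrt{K+1}$.*

*Proof.* Use the notation of Lemma 2.4, with $r_k=r(x_k)$, $\varepsilon_k=\sigma/\sqrt{k+1}$ and $w_k=1/(3G^2)$. If $u_k>0$, then
$$r_{k+1}-r_k\le G\|x_{k+1}-x_k\|\le\tfrac13u_k,$$
so $u_{k+1}\ge\min\{\frac23u_k,\varepsilon_{k+1}\}>0$. Since $u_0=\sigma$, all $u_k$ are positive and (2.2) holds. Lemma 2.3 gives (3.4) for all $z\in X$, and hence (2.3).

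Put $n=K+1$, $\varepsilon=\sigma/\sqrt n$ and $j=\lfloor n/8\rfloor$. Lemma 2.4 gives $\sum_{k=0}^K\min\{u_k,\varepsilon\}\ge5n\varepsilon/16$. The terms with $k<j$ contribute at most $n\varepsilon/8$. Thus
$$H:=\sum_{k=j}^Kh_k\ge\frac1{3G^2}\cdot\frac{3n\varepsilon}{16}=\frac{n\varepsilon}{16G^2}.$$

For $j\le k\le K$, we have $u_k\le\varepsilon_k\le\sqrt8\,\varepsilon$ and $r_k\ge B_K-u_k$. Let $z$ minimize $r$ on $X$. Summing (3.4) from $j$ to $K$ gives
$$D^2\ge H\Big(2(B_K-r(z))-\tfrac73\sqrt8\,\varepsilon\Big).$$
Since $r_K<B_K$ and $\frac76\sqrt8<4$, we conclude that
$$r_K-r(z)\le\frac{8G^2D^2}{n\varepsilon}+4\varepsilon,$$
which is the stated bound. ■

This proof applies unchanged to any finite convex function, in place of $r$, whose subgradients on $X$ have norm at most $G$.

## 4. Examples and Comparisons

In this section we compare Algorithm 3.1 with methods whose parameters are prescribed in advance. All examples are computed exactly. We begin by identifying Algorithms 1.1 and 1.2.

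**Proposition 4.1.** *Let $\Gamma\ne\emptyset$ and $q(Ax_k)>0$. Put $\theta=\rho_k/2$ and $v=q(Ax_k)A^T\eta_k/\|A^T\eta_k\|^2$. Then Algorithm 1.1 takes the step*
$$x_{k+1}=P_{C_k}(x_k-\lambda_kv)\tag{4.1}$$
*with $\lambda_k=\theta$. Algorithm 1.2 is undefined if $\rho_k\ge2$. If $\rho_k<2$, it takes the step (4.1) with*
$$\lambda_k=\theta-\frac{t_k\theta^2}{1-\theta}<1.$$
*In particular, Theorem 3.2 of [5] fails for $\rho_k=t_k=1$.*

*Proof.* Let $g=A^T\eta_k$, which is nonzero because $\Gamma\ne\emptyset$. The formula for the projection onto a half-space gives
$$F_k(x)=\frac{\max\{q(Ax_k)+\langle g,x-x_k\rangle,0\}}{\|\eta_k\|^2}\,g,\qquad f_k(x_k)=\frac{q(Ax_k)^2}{2\|\eta_k\|^2}.$$
Hence $\beta_kF_k(x_k)=\theta v$, which proves the first claim.

In Algorithm 1.2 we then have $y_k=x_k-\theta v$ and $F_k(y_k)=\max\{1-\theta,0\}F_k(x_k)$. So its denominator vanishes if $\theta\ge1$. If $\theta<1$, the fact that $v$ is parallel to $F_k(x_k)$ gives
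$$\frac{\langle F_k(x_k)-F_k(y_k),y_k-x_k\rangle}{\|F_k(y_k)\|^2}F_k(y_k)=-\frac{\theta^2}{1-\theta}\,v.$$
This yields the formula for $\lambda_k$.

The choice $\rho_k=t_k=1$ satisfies the hypotheses of [5] and gives $\lambda_k=0$. With $N=M=1$, $A=1$, $c\equiv0$, $q(y)=y$ and $x_0=1$, we get $x_k=1\notin\Gamma$ for all $k$. ■

The gap in [5] occurs where inequality (3.5) of that paper is multiplied by the coefficient $\alpha_k$ defined there. That coefficient is nonpositive, since $F_k$ is monotone.

When $c\equiv0$, the step (4.1) coincides with the relaxed Polyak step
$$x_{k+1}=x_k-\lambda_k\frac{r(x_k)}{\|g_k\|^2}\,g_k,\tag{4.2}$$
where we set $x_{k+1}=x_k$ if $r(x_k)=0$. For general $c$, Algorithm 3.1 also has the form (4.2), with the adaptive parameter $\lambda_k=\tau_ku_k/(3r(x_k))\in(0,\frac13]$.

For a *prescribed* sequence $\{\lambda_k\}\subset(0,2)$, define the worst-case residual of (4.2) by
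$$E_K=\sup\frac{r(x_K)}{GR}.$$
The supremum is over all dimensions, all consistent problems satisfying (H1), all $x_0\notin\Gamma$ and all choices of subgradients. The next two examples bound $E_K$ from below. They have $c\equiv0$ and $A=I$, so they apply to (4.1) as well.

**Example 4.2.** Let $K\ge1$ and $\lambda_k\in(0,2)$. Let $\phi(a)=a^2/2$ for $|a|\le1$ and $\phi(a)=|a|-\frac12$ otherwise. The numbers $a_k=\prod_{i<k}(1-\lambda_i/2)$ are positive and strictly decreasing, with $a_0=1$. We can therefore choose $\epsilon\in(0,1/\sqrt2)$ such that $\epsilon>\phi(a_{K-1})$ and $\epsilon<\phi(a_k)$ for all $k<K-1$. On $\mathbb R^3$, take
$$q(v)=\max\{\phi(v_1),\ \epsilon(v_2+v_3),\ -v_3\},\qquad x_0=(1,1,0).$$
The function $q$ is convex, nonnegative and 1-Lipschitz, and $q(0)=0$. Hence $G\le1$ and $R\le\sqrt2$.

For $k<K-1$, only the first term is active, and $x_{k+1}=(a_{k+1},1,0)$. At $x_{K-1}$, only the second term is active. Therefore
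$$x_K=\Big(a_{K-1},\ 1-\frac{\lambda_{K-1}}2,\ -\frac{\lambda_{K-1}}2\Big).$$
It follows that $r(x_K)\ge\lambda_{K-1}/2$, so
$$E_K\ge\lambda_{K-1}/3.\tag{4.3}$$

Thus, if $\liminf\rho_k>0$, Algorithm 1.1 admits no bound $r(x_k)\le\omega_kGR$ with $\omega_k\to0$ independent of the problem, even in $\mathbb R^3$. The case $\lambda_k=1$ shows the same for the unrelaxed Polyak method on Lipschitz convex functions.

**Example 4.3.** Let $\lambda_k\in(0,1]$, $S_K=\sum_{k<K}\lambda_k$ and $\epsilon=1/(2\sqrt{1+S_K})$. On $\mathbb R^2$, take $q(a,b)=\epsilon|a|+|b|$ and $x_0=(1,0)$. Then $R=1$ and $G=\sqrt{1+\epsilon^2}\le\sqrt5/2$.

At a point $(a,b)$ with $a>0$, choose the subgradient $(\epsilon,\zeta)$, where $\zeta=\pm1$ and $\zeta b=|b|$. Suppose that $0<a\le1$ and $|b|\le\epsilon$. Then $r(a,b)\le2\epsilon$, and the next iterate $(a',b')$ satisfies
$$a-2\epsilon^2\lambda_k\le a'\le a,\qquad-\epsilon a\le\zeta b'\le|b|.$$
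Since $2\epsilon^2S_K<\frac12$, induction shows that $\frac12\le a\le1$ and $|b|\le\epsilon$ up to time $K$. Hence $r(x_K)\ge\epsilon/2$, and
$$E_K\ge\frac1{5\sqrt{1+S_K}}.\tag{4.4}$$

These two examples determine the best order available to prescribed parameters.

**Theorem 4.4.** *Let $\{\lambda_k\}\subset(0,1]$ be prescribed. For $0\le i\le K$, the iteration (4.2) satisfies*
$$E_K\le\max\Big\{5\max_{i\le k\le K}\lambda_k,\ \ 2\Big(\sum_{k=i}^K\lambda_k\Big)^{-1/2}\Big\}.\tag{4.5}$$
*Moreover:*

*(i) $E_K\to0$ if and only if $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.*

*(ii) For $\lambda_k=(k+1)^{-1/3}$, we have $E_K\le7(K+1)^{-1/3}$ for every $K$.*

*(iii) No sequence in $(0,1]$ gives $E_K=o(K^{-1/3})$.*

*Proof.* Write $r_k=r(x_k)$. We may assume that $r_K>0$, so that $r_k>0$ for all $k\le K$. Put
$$d_k=\frac{r_k}{\|g_k\|},\qquad h_k=\frac{\lambda_kr_k}{\|g_k\|^2},\qquad\lambda=\max_{i\le k\le K}\lambda_k,\qquad m=\min_{i\le k\le K}r_k.$$
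For $z=P_\Gamma x_0$, Lemma 2.3 gives
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\lambda_k(2-\lambda_k)d_k^2.$$
Thus $x_k\in\mathcal B$. Using also $r_k\le\langle g_k,x_k-z\rangle$, we get
$$\sum_{k=0}^K\lambda_kd_k^2\le R^2,\qquad \frac{r_k}G\le d_k\le R.\tag{4.6}$$
It follows that $m\le GR\,(\sum_{k=i}^K\lambda_k)^{-1/2}$. This gives the required bound when $r_K\le2m$.

Suppose now that $r_K>2m$. For $s\in(m,r_K)$, let $j$ be the last index in $[i,K]$ with $r_j\le s$. Then $j<K$, and
$$\|x_K-x_j\|\ge\frac{r_K-s}G,\qquad\|x_{j+1}-x_j\|=\lambda_jd_j\le\lambda R.$$
For $j<k<K$, we have $r_k>s\ge r_j$, and Lemma 2.3 gives
$$\|x_{k+1}-x_j\|^2-\|x_k-x_j\|^2\le h_k\big(\lambda_kr_k-2(r_k-s)\big).$$
The right side is at most $\lambda_k^2d_k^2$. It is nonpositive unless $s$ belongs to the interval $I_k=((1-\lambda/2)r_k,\ r_k)$. Therefore
$$\frac{(r_K-s)^2}{G^2}\le\lambda^2R^2+\sum_{k=i}^{K-1}\lambda_k^2d_k^2\,\mathbf 1_{I_k}(s).\tag{4.7}$$

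The length of $I_k\cap(0,r_K)$ is at most $\lambda r_K/2\le\lambda(r_K-m)$. By (4.6), $\sum_{k=i}^{K-1}\lambda_k^2d_k^2\le\lambda R^2$. Integrating (4.7) over $s\in(m,r_K)$, we obtain
$$\frac{(r_K-m)^3}{3G^2}\le2\lambda^2R^2(r_K-m).$$
Hence $r_K\le2(r_K-m)\le2\sqrt6\,\lambda GR<5\lambda GR$. This proves (4.5).

In (i), necessity follows from (4.3) and (4.4). For sufficiency, let first $K\to\infty$ and then $i\to\infty$ in (4.5).

For (ii), take $i=\lfloor K/2\rfloor$. Then $\lambda\le2^{1/3}(K+1)^{-1/3}$ and $\sum_{k=i}^K\lambda_k\ge\frac12(K+1)^{2/3}$. Both $5\cdot2^{1/3}$ and $2\sqrt2$ are less than 7.

For (iii), suppose that $E_K=o(K^{-1/3})$. By (4.3), $\lambda_k=o(k^{-1/3})$, so $S_K=o(K^{2/3})$. Then (4.4) gives $K^{1/3}E_K\to\infty$, a contradiction. ■

## 5. Conclusions

We have replaced the convergence statement of [5] by a theorem with an explicit rate, for a new method under the same assumptions on the problem. For every consistent SFP satisfying (H1) and (H2), Algorithm 3.1 converges to a solution, and its residual has the optimal dimension-free order $k^{-1/2}$ at every iterate. Adaptivity is essential here, since prescribed relaxations in $(0,1]$ of the same projections achieve at best the order $k^{-1/3}$ at all times. For inconsistent problems we proved the order $k^{-1/2}$ for the residual gap on a compact convex set with a known subgradient bound. We make no claim about convergence of the iterates in that case.
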